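# Power-Law Limits on UGV–UAV Inspection of Randomly Blocked Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how closely an unmanned ground vehicle (UGV), guided by an unmanned aerial vehicle (UAV) that is $v$ times as fast, can approach the travel time it would achieve with full knowledge of the damage. The road network is the square grid, with edges blocked independently with probability $0<p<1/2$. For long trips along a grid axis, and for every such $p$ except the oriented percolation threshold $p_o\approx0.355$, we prove that no finite speed closes the gap. For $v\ge2$, every strategy has competitive ratio at least $1+cv^{-4}\log^{-9}v$, even if it is randomized and UAV deadheading is free. A corridor survey achieves $1+Cv^{-1/2}\log v$ for large $v$, so the gap lies between two powers of $v$. In contrast, for long diagonal trips and $p<p_o$, a UAV of fixed finite speed makes the ratio tend to $1$. The lower bound applies to any algorithm that looks for a nearly shortest path by adaptively querying edges.

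## I. Introduction

After a flood or an earthquake, a supply vehicle may have a street map but no record of which streets are passable. An aerial scout can collect some of this information during the trip. It is then natural to ask how much scouting speed is needed before the missing information stops mattering.

Nguyen and Akella [1] model this task as a cooperative Canadian Traveller Problem (CTP). They also simulate randomly damaged city maps. On their large maps, the saving of their Optimal Partition strategy over a lone UGV rises from 14.30% to 17.97% when the UAV speed doubles. Its reported travel times remain above their Full Observation baseline, in which all blockages are known. The simulations do not show whether a better strategy or a faster UAV could remove the difference.

In this paper, we study that question on the square grid with blocking probability $0<p<1/2$. Let $\rho(v)$ be the best ratio to Full Observation that can be achieved with high probability on long trips. Our contributions are:

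1. **A lower bound for all strategies:** For trips along an axis, $p\ne p_o$ and $v\ge2$, we prove $\rho(v)\ge1+cv^{-4}\log^{-9}v$ (Theorems 6 and 7). In particular, coming within a factor $1+\varepsilon$ of Full Observation requires speed at least $\varepsilon^{-1/4+o(1)}$.
2. **A polynomial upper bound:** For trips along an axis and large $v$, we prove $\rho(v)\le1+Cv^{-1/2}\log v$, with all UAV travel charged (Theorem 8).
3. **A direction in which finite speed suffices:** For diagonal trips and $p<p_o$, we prove $\rho(v)=1$ for all $v\ge v_0(p)$ (Theorem 9).

The lower bound combines two observations. First, a team that inspects few roads in a region can rarely find a route much shorter than the typical optimum there. Second, it cannot tell whether the local blocking probability is $p$ or slightly larger. It must therefore pay roughly the optimum for the larger probability.

Section II discusses earlier work, and Section III defines the model. Section IV collects estimates for Full Observation. Sections V–VII prove the lower bound. Section VIII gives the two strategies, and Section IX concludes.

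## II. Related Work

### A. Canadian Traveller Problem and UAV Assistance

The CTP is due to Papadimitriou and Yannakakis [3]. With $k$ adversarial blockages, the optimal deterministic ratio is $2k+1$ in general [4] and $\Theta(\sqrt k)$ on unit square grids [5]. For $k$ disjoint paths, the cooperative strategy of [1] has ratio $1+2(k-1)/(1+v)$ when transit and deadheading are free. Random damage is treated by simulation in [1], [2], where the lower bound used is Full Observation itself.

### B. Finding Paths with Few Queries

The closest result is by Angel, Benjamini, Ofek and Wieder [6]. They find an open path between connected vertices at distance $n$ in a supercritical grid with $O(n)$ expected queries. We show that the constant in such a bound must grow polynomially as the path is required to approach optimal length.

Pemantle [7] studied the corresponding tradeoff on binary trees, where different subtrees are independent. Related questions have been studied for long paths in sparse random graphs [8] and for shortest paths with queried random weights [9]. We know of no earlier bound separating linear-query algorithms from the optimal travel time per unit distance on the percolated grid.

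### C. Tools from Percolation

Section V uses the revealment argument of Schramm and Steif [12] and an inequality of Boucheron, Lugosi and Massart [14]. Exploiting small shifts of the starting point goes back to Benjamini, Kalai and Schramm [13]. Section VI uses local modifications in the manner of van den Berg and Kesten [16], and Lemma 4 is close in spirit to Marchand's strict inequalities [17]. The change of measure in Section VII is standard in sequential statistics [15].

Our strategies use boundary following [18] and the exploration of oriented clusters found in [19]. The optimality of oriented paths near the diagonal is the flat-edge phenomenon of Durrett and Liggett [11].

## III. Problem Formulation

### A. Graph Model

The road network is $\mathbb Z^2$ with unit edges. Each edge is *blocked* independently with probability $p\in(0,1/2)$ and is otherwise *open*. A blocked edge has a damage point, placed independently and uniformly along it.

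The start is $s=(0,0)$. The goal is $g=(n,0)$ for an *axis trip* and $g=(n,n)$ for a *diagonal trip*. We write $x\leftrightarrow y$ if an open path joins $x$ and $y$, and $d(x,y)$ for the length of a shortest one. Put $L^*=d(s,g)$. For $z=(z_1,z_2)$, let $|z|=|z_1|+|z_2|$.

### B. UGV and UAV Motion

Both robots start at $s$, know $p$, and share observations instantly. The UGV has speed $1$ and may wait. It discovers a blockage at the damage point, so a failed attempt on an edge costs at most $2$.

The UAV has speed $v$. As in [1], it inspects an edge by flying its whole length, and it may deadhead in straight lines. For the lower bound, we allow deadheading to take no time.

### C. Competitive Ratio

Let $T$ be the UGV's arrival time, including waiting. For each type of trip, $\rho(v)$ is the infimum of all $r$ for which some possibly randomized strategies, one for each $n$, satisfy
$$\mathbb P(T\le rL^*\mid s\leftrightarrow g)\to1\qquad(n\to\infty).$$

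Throughout, $c$ and $C$ are positive constants that may depend on $p$ and may change from line to line.

## IV. Full Observation: Basic Estimates

### A. Known Results

We use the FKG and BK inequalities, Russo's formula [20], and the following facts.

**(F1)** [20] Almost surely there is a unique infinite open cluster $\mathcal C$. By FKG, $\mathbb P(s\leftrightarrow g)\ge c$. Join two unit squares when they share a blocked edge. The resulting cluster of a given square has more than $r$ squares with probability at most $Ce^{-cr}$.

**(F2)** [10, Theorem 1.1] There is a norm $\|\cdot\|_\mu$ such that, for $z\neq0$ and $C(1+\log|z|)\le u\le\sqrt{|z|}$,
$$\mathbb P\Big(0\leftrightarrow z,\ \big|d(0,z)-\|z\|_\mu\big|>u\sqrt{|z|}\Big)\le Ce^{-cu}.$$
We write $\mu=\|(1,0)\|_\mu\ge1$. Reflection symmetry and convexity give $\|z\|_\mu\ge\mu|z_1|$.

An *oriented* path takes only right and up steps. A vertex *survives* if it starts an infinite open oriented path. Let $p_o$ be the threshold below which survival has positive probability. Numerically $p_o\approx0.355$, and $p_o\ge1/3$ is proved in [21].

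**(F3)** [22] Let $p<p_o$ and condition on the origin surviving. Let $Z_N$ be the rightmost endpoint of an open oriented path of $N$ edges from the origin. Let $0=N_0<N_1<\cdots$ be the indices for which $Z_N$ survives. The gaps $\tau_i=N_i-N_{i-1}$ are i.i.d. with all moments finite. For some $\beta\ge1/2$, the variable $((Z_N)_1-\beta N)/\sqrt N$ converges to a nondegenerate centered normal law.

**(F4)** [23] Suppose that $p<p_o$ and $b>\beta$, or that $p>p_o$ and $b=0$. The probability that an open oriented path of $N$ edges from the origin ends at abscissa greater than $bN$ is at most $Ce^{-cN}$, with constants depending also on $b$.

### B. Driving Around a Blockage

An edge $e\notin\mathcal C$ lies in a face of the plane graph $\mathcal C$. Let $R_e$ be the length of the boundary walk of that face, and put $R_e=0$ for $e\in\mathcal C$.

Consecutive squares along the inner side of this walk are linked through blocked edges, since an edge that touches $\mathcal C$ without belonging to it is blocked. These squares therefore lie in one cluster from (F1). That cluster has at least $R_e/4$ squares and comes within distance $R_e$ of $e$. Hence all faces are bounded, and a union bound gives
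$$\mathbb P(R_e>r)\le Ce^{-cr}.\tag{1}$$

The *driving cost* of a walk charges $1$ for each open edge and $8R_e$ for each blocked edge $e$.

**Lemma 1.** *Let $\Gamma$ be a walk with both ends in $\mathcal C$. The UGV can travel between its ends in time at most its driving cost. At each step, it needs to know $\Gamma$ only as far as the next vertex of $\Gamma$ in $\mathcal C$.*

*Proof.* The UGV follows $\Gamma$. On meeting a blocked edge $e$, it backs up and follows the boundary of the face containing $e$ until it is at a later vertex of $\Gamma$. This happens within one circuit, because the next vertex of $\Gamma$ in $\mathcal C$ is on that boundary. Each boundary step involves at most three failed attempts. The detour thus costs at most $2+7R_e\le8R_e$. ∎

### C. Penalized Crossings

Let $\ell$ be a large integer and put $M=\lceil C_0\log\ell\rceil$. By (1), we can fix $C_0\ge1$ so that $\mathbb P(8R_e>M)\le\ell^{-20}$. The *penalized cost* of a walk charges $1$ per open edge and $M$ per blocked edge.

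*Column $x$* consists of the edges whose left or lower endpoint has abscissa $x$. The *slab* consists of columns $0,\dots,\ell-1$. A *crossing* is a self-avoiding path in the slab from the line $x=0$ to the line $x=\ell$.

Let $F_y$ be the least penalized cost of a crossing from $(0,y)$, and let $F=F_0$. The straight crossing shows that $F_y\le M\ell$, so an optimal crossing has at most $M\ell$ edges. Thus $F_y$ depends only on the set $B_y$ of slab edges within vertical distance $M\ell$ of height $y$.

**Lemma 2.** *For large $\ell$, $\mathbb E_pF\ge\mu\ell-1$.*

*Proof.* Cross $\ell^2$ consecutive slabs optimally, each time starting where the previous crossing ended. The slabs are independent, so the resulting walk $\Gamma$ has expected penalized cost $\ell^2\mathbb E_pF$. It ends at abscissa $N=\ell^3$ and stays in $[-MN,MN]^2$.

By the choice of $M$ and (F2), the following hold with probability at least $1-1/N$:

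- Every edge in this box has $8R_e\le M$.
- Any two vertices of $\mathcal C$ in the box with horizontal separation $h\ge N/2$ are at distance $d\ge\mu h-N^{3/5}$.

On this event, the first and last vertices of $\Gamma$ in $\mathcal C$ are within distance $M$ of its ends. Also, the penalized cost is at least the driving cost. By Lemma 1, the penalized cost is therefore at least $\mu(N-2M)-N^{3/5}$. Hence
$$\ell^2\mathbb E_pF\ge\mu N-2N^{3/5}\ge\ell^2(\mu\ell-1).\qquad∎$$

## V. Inspection of a Single Slab

### A. Setup

In this section, edges may be blocked with any probability $p'\in(0,1)$, and the estimates are uniform in $p'$.

A *probe* is a randomized algorithm that adaptively queries the status of a bounded number of distinct slab edges. It has *load $q$* if its expected number of queries in each column is at most $q$. Let $S$ be the set of queried edges. Let $\mathcal T$ be the transcript, consisting of the random choices and the answers. Given $\mathcal T$, the edges outside $S$ keep their original product law.

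Let $X$ be the length of a shortest crossing whose edges have all been found open, with $X=\infty$ if there is none. This crossing may start at any height.

**Lemma 3.** *For large $\ell$ and $1\le q\le\sqrt\ell$, every probe of load $q$ satisfies*
$$\mathbb E\,(\mathbb EF-X)_+\le C\Delta,\qquad\Delta=(M^9q\ell^2)^{1/5}.$$

For fixed $q$, this bound is much smaller than $\sqrt\ell$, which is what Section VII needs. We prove it by splitting $F_y$ into a smooth part that the probe cannot predict and a remainder that is small.

### B. The Smooth Part

Let $\chi_e$ be the indicator that $e$ is blocked, normalized to mean $0$ and variance $1$. The products $\chi_A=\prod_{e\in A}\chi_e$ are orthonormal. Write
$$F=\sum_A\hat F(A)\chi_A,\qquad W_k=\sum_{|A|=k}\hat F(A)^2.$$

Let $\partial_eF\in[0,M]$ be the value of $F$ with $e$ blocked minus its value with $e$ open. An open edge with $\partial_eF>0$ lies on every optimal crossing, so there are at most $M\ell$ such edges. Since $\partial_eF$ is independent of the status of $e$,
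$$\sum_kkW_k=p'(1-p')\sum_e\mathbb E(\partial_eF)^2\le M^3\ell.\tag{2}$$

Let $F_y^{(k)}$ be the degree-$k$ part of $F_y$, where $k\ge1$. Following [12], substitute the queried values into $F_y^{(k)}$. The constant term becomes $\mathbb E[F_y^{(k)}\mid\mathcal T]$. The coefficients of the $k$-sets disjoint from $S$ do not change. Writing $A+y$ for the vertical translate of $A$, Parseval's identity gives
$$\mathbb E\big[(F_y^{(k)})^2\mid\mathcal T\big]\ge\mathbb E\big[F_y^{(k)}\mid\mathcal T\big]^2+\sum_{|A|=k}\hat F(A)^2\,\mathbf 1\{(A+y)\cap S=\emptyset\}.$$

The left side has mean $W_k$. The vertical translates of an edge all lie in one column, so $\sum_y\mathbb P((A+y)\cap S\ne\emptyset)\le kq$. Therefore
$$\sum_y\mathbb E\Big(\mathbb E\big[F_y^{(k)}\mid\mathcal T\big]^2\Big)\le kqW_k.\tag{3}$$

Fix $\eta\in[1/(M\ell),1]$. Let $I$ be an independent random set containing each edge independently with probability $\eta$. Let $\bar F_y$ be the average of $F_y$ over $I$ and over a resampling of the edges in $I$. Then
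$$\bar F_y=\mathbb EF+\sum_{k\ge1}(1-\eta)^kF_y^{(k)}.$$
Put $h_y=\mathbb EF-\mathbb E[\bar F_y\mid\mathcal T]$. By (3), the triangle inequality, Cauchy–Schwarz and (2),
$$\Big(\mathbb E\sum_yh_y^2\Big)^{1/2}\le\sum_{k\ge1}(1-\eta)^k\sqrt{kqW_k}\le\sqrt{qM^3\ell/\eta}.\tag{4}$$

### C. The Remainder

Let $U_y=\bar F_y-F_y$. We use the following case of [14, Theorem 2]. Let $f$ be a function of finitely many independent bits $\omega$, and let $f^{(e)}$ be its value after resampling bit $e$. Then, for $\lambda>0$,
$$\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\mathbb Ee^{2\lambda^2V},\qquad V=\sum_e\mathbb E\big[(f-f^{(e)})_+^2\mid\omega\big].$$

Apply this to $f=-F_y$, conditionally on $I$ and the edges outside $I$. Let $\Gamma$ be an optimal crossing, chosen by a fixed rule that ignores $I$. Resampling an edge can raise $F_y$ only if the edge is on $\Gamma$, so $V\le M^2|\Gamma\cap I|$.

Take $\lambda=(2M^3\eta\ell)^{-1/2}$. Averaging over the conditioning and using Jensen's inequality gives
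$$\mathbb Ee^{\lambda U_y}\le\mathbb Ee^{|\Gamma\cap I|/(\eta M\ell)}\le\Big(1+\eta\big(e^{1/(\eta M\ell)}-1\big)\Big)^{M\ell}\le e^2.$$

Let $J=\{y:B_y\cap S\neq\emptyset\}$. Whether the probe ever enters $B_y$ is determined by its random choices and the edges outside $B_y$. The event $y\in J$ is therefore independent of $U_y$. Moreover, $\mathbb E|J|\le q\ell(2M\ell+2)\le\ell^3$.

Let $U^*$ be the maximum of $0$ and all $U_y$ with $y\in J$. Then $\mathbb Ee^{\lambda U^*}\le1+e^2\ell^3$, and so
$$\mathbb EU^*\le\lambda^{-1}\log(1+e^2\ell^3)\le CM^{5/2}\sqrt{\eta\ell}.\tag{5}$$

### D. Proof of Lemma 3

Fix an integer $1\le m\le\ell$. Suppose that $X<\infty$, and let the crossing found start at $(0,Y)$. Every $y$ with $|y-Y|\le m$ belongs to $J$. It also satisfies $F_y\le X+Mm$, because we can first move vertically to $(0,Y)$. Hence $\bar F_y\le X+Mm+U^*$. Conditioning on $\mathcal T$ gives
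$$\mathbb EF-X\le Mm+\mathbb E[U^*\mid\mathcal T]+h_y.$$

At least one of these $2m+1$ values of $y$ has $h_y\le(\sum_jh_j^2/m)^{1/2}$. By (4) and (5),
$$\mathbb E(\mathbb EF-X)_+\le Mm+CM^{5/2}\sqrt{\eta\ell}+\sqrt{\frac{qM^3\ell}{\eta m}}.$$
Take $m=\lceil\Delta/M\rceil$ and $\eta=\Delta^2/(M^5\ell)=(q^2/(M^7\ell))^{1/5}$. Both lie in the permitted ranges for large $\ell$, and each term is at most $C\Delta$. ∎

## VI. Sensitivity to the Blocking Probability

We next show that raising $p$ by $\delta$ adds at least $c\delta\ell$ to the bound of Lemma 2. The idea is that an optimal crossing has many places where opening a few edges would improve it. To find these places, we must rule out crossings made of long open *monotone* paths, meaning oriented paths and their reflections.

### A. Depth-First Inspection

Let $p<p_o$ and suppose that the origin survives. Explore its open oriented paths by depth-first search, trying right before up and never re-exploring a vertex.

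The first path to reach depth $N$ is the lexicographically first open oriented path of that length. It ends at $Z_N$, because the right envelope of two open oriented paths is again such a path. The search never backtracks from $Z_{N_i}$, since that vertex survives and no deeper vertex has yet been visited. This gives the following property.

**(D)** Between reaching depths $N_{i-1}$ and $N_i$, the search inspects only edges on oriented paths of length $\tau_i$ from $Z_{N_{i-1}}$. There are at most $2\tau_i^2$ such edges.

### B. Monotone Paths Are Too Long

**Lemma 4.** *If $p\ne p_o$, there is $b\in[0,1/\mu)$ with the following property. Whenever $z_1>b|z|$, an open monotone path joins $0$ to $z$ with probability at most $Ce^{-c|z|}$.*

*Proof.* By (F4) and symmetry, it suffices to show that $\beta<1/\mu$ when $p<p_o$. Suppose instead that $1/\beta\le\mu$.

Run the depth-first search until it reaches the line $x=\ell$. Abort it if it is about to exceed $\ell^{1/4}$ queries in one column. This defines a probe of load $\ell^{1/4}$.

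Put $N=\lfloor\ell/\beta-\sqrt\ell\rfloor$ and $r=\lceil\ell^{1/10}\rceil$. By (F3), with probability at least $c$ the origin survives and $(Z_N)_1\ge\ell$. At a loss of $o(1)$ in probability, we may also require that $\tau_i\le r$ for all $i\le N$, and that $[0,3\ell]^2$ contains no open vertical segment of length $r$.

On this event, (D) shows that every edge inspected up to depth $N$ is within distance $r$ of one open oriented path. That path climbs less than $r$ in each column. Each column therefore receives $O(r^2)$ queries, so the probe does not abort. It finds a crossing with $X\le N\le\mu\ell-\sqrt\ell$.

Lemma 2 now gives $\mathbb E(\mathbb EF-X)_+\ge c\sqrt\ell$. Lemma 3 bounds the same quantity by $CM^{9/5}\ell^{9/20}$, a contradiction for large $\ell$. ∎

### C. Cost of Additional Blockages

**Lemma 5.** *If $p\ne p_o$, there is $a>0$ such that, for large $\ell$ and $0\le\delta\le a$,*
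$$\mathbb E_{p+\delta}F\ge\mu\ell+a\delta\ell-1.$$

*Proof.* Take $b$ from Lemma 4, and fix $b<b'<1/\mu$ and $\mu<\mu''<\mu'<1/b'$.

*Step 1: Short crossings have many pieces.* A *piece* is an open monotone path or a single edge of either status. Let $\pi(z)$ be the probability that a piece joins $0$ to $z$. By Lemma 4, for small $h>0$,
$$\Phi=\sum_{z\ne0}\pi(z)\,e^{h(z_1-b'|z|)}<\infty.$$

Suppose that a crossing from the origin has at most $\mu'\ell$ edges and splits into $k$ pieces, with displacements $z^1,\dots,z^k$. Then $\sum_i(z^i_1-b'|z^i|)\ge(1-b'\mu')\ell$. The pieces are edge-disjoint, so the BK inequality bounds the probability of given displacements by $\prod_i\pi(z^i)$. Such a crossing therefore exists with probability at most $\Phi^ke^{-h(1-b'\mu')\ell}$.

Sum over $k\le\kappa\ell$, with $\kappa>0$ small. With probability $1-o(1)$, every crossing from the origin with at most $\mu'\ell$ edges needs more than $\kappa\ell$ pieces. Blocking further edges preserves this event, so the estimate is uniform over $p'\ge p$.

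*Step 2: Many pieces give many shortcuts.* Suppose that $p\le p'\le1/2$ and $\mathbb E_{p'}F\le\mu''\ell$. By Markov's inequality and Step 1, with probability at least $c$ an optimal crossing $\Gamma$ has at most $\mu'\ell$ edges and needs more than $\kappa\ell$ pieces.

A *U-turn* of $\Gamma$ is a maximal straight stretch together with the edges just before and after it, provided these two edges are traversed in opposite directions. A path without U-turns is monotone. Cutting $\Gamma$ at both ends of every blocked edge, and at the first corner of every U-turn, therefore splits it into pieces.

Put $R=\lceil4\mu'/\kappa\rceil$. At most $\kappa\ell/4$ straight stretches are longer than $R$. Hence the blocked edges of $\Gamma$ and its U-turns with stretch at most $R$ together number at least $\kappa\ell/4$.

Opening a blocked edge of $\Gamma$ lowers $F$. Opening the straight segment between the two ends of a U-turn also lowers $F$. This segment lies in the slab, since $\Gamma$ meets the line $x=\ell$ only once. We obtain at least $\kappa\ell/4$ distinct straight segments $\sigma$, each of at most $R$ edges, such that opening $\sigma$ lowers $F$.

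*Step 3: Many shortcuts give a large derivative.* Open the edges of a fixed segment $\sigma$ one at a time. If $F$ falls, then $\partial_eF\ge1$ for some $e\in\sigma$ once the earlier edges are open. Forcing those edges open amounts to conditioning on an event of probability at least $2^{-R}$. Thus
$$\mathbb P_{p'}(\text{opening }\sigma\text{ lowers }F)\le2^R\sum_{e\in\sigma}\mathbb E_{p'}\partial_eF.$$
Each edge lies in at most $R^2$ segments. Summing over $\sigma$ and using Russo's formula,
$$\frac{d}{dp'}\mathbb E_{p'}F=\sum_e\mathbb E_{p'}\partial_eF\ge c\ell.$$

This holds as long as $\mathbb E_{p'}F\le\mu''\ell$, and $\mathbb E_{p'}F$ is nondecreasing in $p'$. By Lemma 2, for $\delta\le1/2-p$,
$$\mathbb E_{p+\delta}F\ge\min\{\mu''\ell,\ \mu\ell-1+c\delta\ell\}.$$
Taking $a$ small completes the proof. ∎

## VII. Cooperative UGV–UAV: Lower Bound Analysis

### A. Setup

Assume $p\ne p_o$, and fix $\gamma\in(0,1)$ and $q\ge2$. In this section, $c$ and $C$ may also depend on $\gamma$. Set
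$$\ell=\lceil Kq^7\log^{18}q\rceil,\qquad\delta=\frac{c_1\gamma}{\sqrt{q\ell}},\qquad t=\frac{a\delta\ell}4.$$
Here $c_1$ is small in terms of $p$, and $K$ is then large in terms of $p$ and $\gamma$.

Since $M\le C\log K\log q$,
$$\frac{(M^9q\ell^2)^{1/5}}{t}\le C\Big(\frac{M^{18}q^7}{\ell}\Big)^{1/10}\le C\Big(\frac{\log^{18}K}{K}\Big)^{1/10}.$$
For large $K$, we also have $t\ge1$, $\delta\le a$ and $3q\le\sqrt\ell$. Lemmas 2, 3 and 5 therefore give
$$\mathbb E_p(\mu\ell-X)_+\le\gamma t,\qquad\mathbb E_{p+\delta}(\mu\ell+3t-X)_+\le\gamma t.\tag{6}$$
Each inequality holds for every probe that has load $3q$ under the corresponding law.

### B. Cost of One Slab

Consider a probe of load $2q$ under $\mathbb P_p$. By Markov's inequality, it makes more than $Q=\lceil2q\ell/\gamma\rceil$ queries with probability at most $\gamma$.

Let $\Lambda_j$ be the likelihood ratio of $\mathbb P_{p+\delta}$ to $\mathbb P_p$ for its first $j$ answers, held constant after it stops. Under $\mathbb P_p$, this is a martingale of mean $1$. For small $c_1$,
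$$\mathbb E_p(\Lambda_Q-1)^2\le\Big(1+\frac{\delta^2}{p(1-p)}\Big)^Q-1\le\frac\gamma4.$$
Let $H$ be the event that $|\Lambda_j-1|\le1/2$ throughout the run. Kolmogorov's maximal inequality and the bound on the number of queries give $\mathbb P_p(H^c)\le2\gamma$.

Modify the probe to halt as soon as $|\Lambda_j-1|>1/2$, and call its result $X'$. Each of its queries is chosen when the likelihood ratio is at most $3/2$. It therefore has load $3q$ under $\mathbb P_{p+\delta}$.

On $H$, the two probes agree and the final ratio is at least $1/2$. By the second inequality in (6),
$$\mathbb P_p(X\le\mu\ell+2t)\le2\gamma+2\,\mathbb P_{p+\delta}(X'\le\mu\ell+2t)\le4\gamma.$$
Combining this with the first inequality in (6) gives
$$\mathbb E_p(\mu\ell+2t-X)_+\le2t\cdot4\gamma+\gamma t=9\gamma t.\tag{7}$$

### C. Total Length

Now consider an algorithm that makes at most $qn$ queries anywhere in the grid, where $n\ge2\ell$. For $0\le i\le n-\ell$, let $X_i$ be the length of the shortest crossing it finds open in the slab translated right by $i$.

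Choose $i$ uniformly at random, and answer all queries outside that slab with private coins of bias $p$. This produces a probe of load $qn/(n-\ell+1)\le2q$. By (7),
$$\mathbb E_p\sum_i(\mu\ell+2t-X_i)_+\le9\gamma tn.\tag{8}$$

Put $\varepsilon=t/(2\ell)$, which is of order $q^{-4}\log^{-9}q$. Suppose that the algorithm finds an open path from the line $x=0$ to the line $x=n$ with at most $(\mu+\varepsilon)n$ edges. This path contains a crossing of every slab, and each edge lies in at most $\ell$ slabs. Hence $\sum_iX_i\le\ell(\mu+\varepsilon)n$, and
$$\sum_i(\mu\ell+2t-X_i)_+\ge\tfrac32tn-\ell(\mu\ell+2t).$$

The right side is at least $tn$ when $n\ge Cq^{12}$, because $\ell^2/t\le Cq^{11}\log^{27}q$. By (8), the algorithm succeeds with probability at most $9\gamma$. Replacing $\gamma$ by $\gamma/9$ proves the following theorem.

**Theorem 6.** *Let $0<p<1/2$ with $p\ne p_o$, and let $0<\gamma<1$. There are $c,C>0$ such that the following holds for all $q\ge2$ and $n\ge Cq^{12}$. For any randomized algorithm making at most $qn$ adaptive edge queries, the probability that the edges it finds open contain a path from the line $x=0$ to the line $x=n$ of length at most*
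$$\big(\mu+c\,q^{-4}\log^{-9}q\big)\,n$$
*is at most $\gamma$.*

### D. Competitive Ratio

Take any UGV–UAV strategy for an axis trip and stop it at time $T_0=(\mu+1)n$. Query each edge when a robot first enters it, and simulate the damage points privately. The UAV enters at most $vT_0+1$ edges. The UGV visits at most $T_0+1$ vertices, so it enters at most $4(T_0+1)$ edges.

Theorem 6 thus applies with $q=(\mu+1)(v+4)+5$. The route of the UGV contains an open path of at most $T$ queried edges. Hence $\mathbb P(T\le(\mu+\varepsilon)n)\le\gamma$, where $\varepsilon=cv^{-4}\log^{-9}v\le1$.

Let $n\ge Cv^{12}$ with $C$ large. Then $n^{3/5}\le\varepsilon n/4$. By (F2), the event that $s\leftrightarrow g$ and $L^*>(\mu+\varepsilon/4)n$ has probability at most $\gamma$. Therefore
$$\mathbb P\Big(s\leftrightarrow g,\ T\le\big(1+\tfrac{\varepsilon}{4\mu}\big)L^*\Big)\le2\gamma.$$
Dividing by $\mathbb P(s\leftrightarrow g)$, which is bounded below in terms of $p$, and rescaling $\gamma$ gives our main result.

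**Theorem 7.** *Let $0<p<1/2$ with $p\ne p_o$, and let $0<\gamma<1$. There are $c,C>0$ such that, for all $v\ge2$ and all axis trips with $n\ge Cv^{12}$, every randomized UGV–UAV strategy satisfies*
$$\mathbb P\Big(T\le\big(1+c\,v^{-4}\log^{-9}v\big)L^*\ \Big|\ s\leftrightarrow g\Big)\le\gamma.$$
*This holds even with free UAV transit and deadheading. In particular, $\rho(v)\ge1+cv^{-4}\log^{-9}v$.*

**Remark:** The proof uses only the number of edges inspected. The bound on $\rho$ therefore also holds for any fixed team of UAVs with total speed $v$, and when the UGV sees all incident edges on reaching a vertex.

## VIII. Inspection Strategies

We now charge for all UAV travel. Given $s\leftrightarrow g$, both vertices lie in $\mathcal C$ with probability tending to $1$. By (1), with probability tending to $1$ every edge within distance $3n$ of $s$ has $R_e=O(\log n)$. We work on these events.

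### A. Axis Trips: Corridor Survey

Let $Q_j=(j\ell,0)+[-2\mu\ell,2\mu\ell]^2$. Flying to the next box and inspecting all its edges takes a flight of length at most $C_1\ell^2$. With $\ell=\lfloor v/C_1\rfloor$, this takes time at most $\ell$. The strategy is as follows.

1. The UAV surveys $Q_0,Q_1,\dots$ in order.
2. After surveying $Q_j$, the team computes a path $\Gamma_j$ in $Q_j$ of least penalized cost from $(j\ell,0)$ to $((j+1)\ell,0)$. Ties are broken by the same rule in every box.
3. The UGV waits for time $\sqrt n$. It then uses Lemma 1 to follow $\Gamma_0,\dots,\Gamma_{\lfloor n/\ell\rfloor-1}$ and a final straight segment to $g$.

The survey advances at speed at least $1$, so until it finishes it stays at least $\sqrt n-O(\ell)$ ahead of the UGV. The next vertex of the route in $\mathcal C$ is always within distance $O(\log n)$. For large $n$, the UGV therefore has the information that Lemma 1 requires.

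We next bound the cost of $\Gamma_0$. By (1) and (F2), with probability at least $1-\ell^{-2}$ there are vertices of $\mathcal C$ within distance $M$ of its two ends, joined by an open path of length at most $\mu\ell+C\sqrt\ell\log\ell$. This path stays in $Q_0$, and attaching it to the two ends costs at most $2M^2$. In all cases, the penalized cost of $\Gamma_0$ is at most $M\ell$.

The driving cost of $\Gamma_0$ exceeds its penalized cost by at most $\sum_{e\in Q_0}8R_e\mathbf 1\{8R_e>M\}$, which has mean at most $1$ for large $\ell$. The mean driving cost is therefore at most $\mu\ell+C\sqrt\ell\log\ell$.

The final segment costs $O(\ell\log n)$. By the ergodic theorem, $T\le(\mu+C\ell^{-1/2}\log\ell)n$ with probability tending to $1$. Since $L^*/n\to\mu$ in probability by (F2), we have proved the following.

**Theorem 8.** *For $0<p<1/2$ and all sufficiently large $v$, axis trips satisfy $\rho(v)\le1+Cv^{-1/2}\log v$.*

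### B. Diagonal Trips: Two Depth-First Searches

Let $p<p_o$ and $v\ge v_0=4\,\mathbb E\tau_1^2$. Put $z=(\lfloor\beta n\rfloor,\,n-\lfloor\beta n\rfloor)$, and fix $\varepsilon>0$.

1. The UAV runs the search of Section VI-A from $s,\ s+(1,0),\ s+(2,0),\dots$ until one run reaches depth $n$. Call the resulting path $P_1$.
2. It flies to $z$ and does the same from $z,\ z+(1,0),\dots$, now trying up before right. Call the resulting path $P_2$.
3. The UGV waits for time $\varepsilon n$ and then follows the current search paths. It uses Lemma 1, along shortest grid paths, to get from $s$ to $P_1$, from $P_1$ to $P_2$, and from $P_2$ to $g$.

By ergodicity, each sequence of starting vertices almost surely contains a surviving vertex. Exhausting the oriented clusters of the earlier vertices takes a finite time whose law does not depend on $n$. With probability tending to $1$, $P_1$ and $P_2$ therefore start at the first surviving vertices and lie in $\mathcal C$.

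By (F3), their displacements are $(\beta n,(1-\beta)n)$ and $((1-\beta)n,\beta n)$, up to errors of order $\sqrt n$ in probability. With probability tending to $1$, the three connections have length at most $n^{2/3}$ and cost $O(n^{2/3}\log n)$.

Within a search, the UAV flies each inspected edge at most twice. By (D) and the law of large numbers, each successful search reaches depth $N$ within time $N+o(n)$, uniformly for $N\le n$. Also, $\max_{i\le n}\tau_i=o(n)$. Thus, uniformly in $j$, the first $j$ edges of $P_1$ followed by $P_2$ are fixed from time $j+o(n)$ onward.

The UGV does not need the $j$th edge before time $\varepsilon n+j-1$. Hence $T\le(2+2\varepsilon)n$ with probability tending to $1$. Since $L^*\ge2n$ and $\varepsilon$ is arbitrary, we obtain the following.

**Theorem 9.** *For $0<p<p_o$, there is a finite $v_0(p)$ such that diagonal trips satisfy $\rho(v)=1$ for all $v\ge v_0(p)$.*

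### C. Limitations and Discussion

The exponents $4$ and $1/2$ do not match. The constants are not optimized, so the results do not predict the numerical gap on the city maps of [1]. The value $p=p_o$ is excluded from the lower bound only because Lemma 4 is not proved there.

## IX. Conclusion and Future Work

On a grid with blocking probability $0<p<1/3$, whether a UAV can substitute for full knowledge depends on the direction of the trip. On long diagonal trips, a fixed speed is enough. On long axis trips, every finite speed leaves a delay proportional to the trip length, and the best relative delay lies between $v^{-4-o(1)}$ and $v^{-1/2+o(1)}$.

The main open question is the true exponent. It would also be useful to treat the remaining directions, to find the least sufficient speed for diagonal trips, and to extend the lower bound to irregular road networks.
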